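# STATISTICAL AND COMPUTATIONAL LIMITS FOR MANY TREATMENT EFFECTS IN HIGH-DIMENSIONAL QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the estimation of $d$ treatment effects in a quantile regression when the treatments share $s$ unknown confounders among $q\ge n$ covariates. We determine the minimax rate in Euclidean norm and show that the cost of confounding does not grow with $d$. When the unweighted projection score is orthogonal, the oracle rate $(d/n)^{1/2}$ is attainable if and only if $s\log q\lesssim (nd)^{1/2}$. In polynomial time the threshold falls to $n^{1/2}d^{1/4}\vee d$, up to logarithms. A method based on stepwise regression reaches this threshold, and no algorithm exceeds it under the bipartite planted clique conjecture. Lasso and group Lasso projections fail beyond $n^{1/2}\vee d$. Under general heteroscedasticity we also obtain the minimax rate, and a polynomial-time rate that matches a low-degree lower bound. There the gap persists even for randomized treatments, which does not happen in mean regression.

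*Key words and phrases:* Computational lower bound, high dimension, minimax rate, projection score, quantile regression.

## 1. Introduction

Quantile regression (Koenker and Bassett (1978)) measures how treatments move a chosen part of a response distribution. Often many treatments are studied together and are driven by the same background variables, as with categories of public spending. Suppose there are $n$ observations, $d$ treatments and $q\ge n$ covariates, of which an unknown set of $s$ are confounders. If that set were known, the vector of effects could be estimated with Euclidean error $(d/n)^{1/2}$. We ask how large $s$ can be before this oracle rate is lost, and whether the answer changes for estimators that run in polynomial time.

For one coefficient of a linear model the answer is known. The debiased estimators of Zhang and Zhang (2014) and van de Geer et al. (2014) have a remainder of order $s\log q/n$. Ren et al. (2015) and Cai and Guo (2017) showed that this order is optimal, so there is no computational gap. Mitra and Zhang (2016) treated large groups of coefficients. For ungrouped nuisance coefficients, their remainder bound is of order $s\{(d+\log q)\log q\}^{1/2}/n$. This yields the oracle rate for $s$ up to about $n^{1/2}$.

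In quantile regression the appropriate projection is weighted by the error density. Belloni, Chernozhukov and Kato (2019) and Giessing and Wang (2021) estimated the weights from sparse models at neighboring quantile levels. Jacobson, Ham and Sherwood (2026) allowed a growing number of target coefficients under a minimum signal condition on the confounders.

Cheng et al. (2022) made the sharing of confounders explicit. They assumed that the matrix projecting the treatments on the covariates has few nonzero columns, and estimated it by the group Lasso. Their theory is for fixed $d$, where sharing cannot affect the rate. It also assumes that the unweighted projection stays nearly orthogonal after density weighting.

We determine how much is gained from sharing, with and without that orthogonality. Table 1 summarizes the results.

**Table 1.** Largest $s$ for which the rate $(d/n)^{1/2}$ is attainable, up to logarithms.

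| Model | Any estimator | Polynomial time |
|---|---|---|
| Orthogonal unweighted projection, Lipschitz density | $n^{1/2}d^{1/2}$ | $n^{1/2}d^{1/4}\vee d$ |
| Heteroscedastic, Lipschitz density | $n^{2/5}d^{3/5}$ | $n^{2/5}d^{2/5}\vee d$ |
| Heteroscedastic, Hölder-$1/2$ density | $n^{1/3}d^{2/3}$ | $n^{1/3}d^{1/2}\vee d$ |

All entries are attained, and the middle column is optimal unconditionally. In the last column, optimality of the first entry follows from the bipartite planted clique conjecture, and all three entries match low-degree lower bounds. The gap can be large. In the first model with $d=n^{1/2}$ and $s=n^{3/4}$, the minimax error is about $n^{-1/4}$ and the best polynomial-time error is about $n^{-1/8}$.

The closest precedent is Collier and Dalalyan (2017). They estimated the sum of $s$ nonzero mean vectors in a Gaussian sequence model. They found squared errors of about $sd+s^2$ by subset search and $sd+s^2d^{1/2}$ by group thresholding, and left open whether the second can be improved in polynomial time. Our problem adds an unknown correlated design, a nonsmooth loss and unknown weights. Xie and Huang (2026) studied computational barriers for a different target, a scalar functional with a general loading.

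Section 2 constructs the estimators and Section 3 gives their asymptotic properties. Section 4 contains the minimax and low-degree lower bounds. Section 5 gives the reduction from planted clique and treats Lasso projections. Proofs are in the Supplementary Material at the end.

## 2. Subset Projection Score Estimation

We observe $n$ independent copies of $(y,x,z)$, where $x\in\mathbb R^d$ and $z=(1,z_1,\dots,z_q)'$. Write $w=(x',z')'$ and suppose that

$$y=x'\beta_0+z'\eta_0+\varepsilon,\qquad P(\varepsilon\le0\mid w)=\tau, \tag{2.1}$$

for a fixed $\tau\in(0,1)$. Let $f(\cdot\mid w)$ be the conditional density of $\varepsilon$, and put $f_w=f(0\mid w)$, $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The unweighted and weighted projections are

$$H_0=E(xz')\{E(zz')\}^{-1},\qquad H_*=E(f_wxz')\{E(f_wzz')\}^{-1}.$$

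Set $v=x-H_*z$, so that $E(f_wvz')=0$.

At $(\beta_0,\eta_0+\Delta)$, the score $\psi_\tau(y-x'\beta-z'\eta)(x-Hz)$ has mean $(H-H_*)E(f_wzz')\Delta$ to first order. Thus $H_*$ should be estimated in operator norm. The group Lasso is poorly suited to this. It shrinks each of $s$ columns by about $(d/n)^{1/2}$, and these errors can all point in the same direction. We therefore select a subset of covariates and fit it by least squares.

For data matrices $X$ and $Z$, let $\Pi_S$ be the projection on the columns of $Z$ indexed by $S$, and let $\mathrm{RSS}(S)=\|(I-\Pi_S)X\|_F^2$. Put $k=s\log q$ and $K=As$, where $A$ is a large integer constant. We consider two selectors, each with an associated number $\ell$.

- **Exhaustive selector**, with $\ell=k$. Choose $\hat S$ to minimize $\max_{|T|=K}\|(\Pi_{S\cup T}-\Pi_S)X\|$ over $|S|=K$.
- **Stepwise selector**, with $\ell=k+s(d\log q)^{1/2}$. Start from any set of size $K$. Add the covariate that lowers RSS most, then delete the one whose removal raises it least. Repeat $\lceil K\log n\rceil$ times.

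Split the sample into three folds of size $m=n/3$ and proceed as follows.

(S1) On the first fold, with $\lambda=A(\log q/n)^{1/2}$, compute

$$(\tilde\beta,\tilde\eta)=\operatorname*{argmin}_{\beta,\eta}\ m^{-1}\sum_i\rho_\tau(y_i-x_i'\beta-z_i'\eta)+\lambda\|\eta\|_1 .$$

(S2) In the second fold, retain the observations with $|y_i-x_i'\tilde\beta-z_i'\tilde\eta|\le h$. Apply a selector to them. Let $\hat H$ be the least squares coefficient of $x$ on $z_{\hat S}$ in the retained sample, padded with zero columns.

(S3) On the third fold, minimize over $\beta$

$$\sum_i\rho_\tau\{y_i-z_i'\tilde\eta-(\hat Hz_i)'\tilde\beta-(x_i-\hat Hz_i)'\beta\}.$$

Rotate the folds cyclically and let $\hat\beta$ be the average of the three minimizers. With the stepwise selector, $\hat\beta$ is computable in polynomial time.

Steps (S1) and (S3) are the pilot and one-step fits of Cheng et al. (2022). The rotation is cross-fitting (Chernozhukov et al. (2018)). The window in (S2), an idea from Powell (1991), produces density weights without estimating any individual density.

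## 3. Asymptotic Properties

Fix $M>1$ and $\alpha\in[1/2,1]$. We use the following assumptions.

(A1) The vector $(x',z_1,\dots,z_q)'$ is centered Gaussian, with covariance eigenvalues in $[1/M,M]$.

(A2) For all $u$ and $w$, we have $f_w\ge1/M$, $f(u\mid w)\le M$ and $|f(u\mid w)-f_w|\le M|u|^\alpha$.

(A3) Apart from the intercept, $\eta_0$ has at most $s$ nonzero entries and $H_*$ has at most $s$ nonzero columns.

(A4) $H_*=H_0$.

Let $\mathcal P_\alpha$ be the class of laws satisfying (2.1) and (A1)–(A3). Let $\mathcal P_\perp$ be the subclass of $\mathcal P_1$ satisfying (A4). Assumption (A4) is the population form of the orthogonality condition of Cheng et al. (2022). It holds, for example, if $f_w$ depends only on $z$. Their density condition corresponds to $\alpha=1/2$. No minimum signal strength is assumed.

Throughout, $d,s\ge1$, $q\ge n$ and $(d+k)\log^4n\le n$. Define

$$b_n(\ell)=\Big(\frac kn\Big)^{1/2}\Big(\frac\ell n\Big)^{\vartheta},\qquad \vartheta=\begin{cases}1/2&\text{for }\mathcal P_\perp,\\ \alpha/(2\alpha+1)&\text{for }\mathcal P_\alpha.\end{cases}$$

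For $\mathcal P_\perp$ take $h=\infty$. For $\mathcal P_\alpha$ take $h=\{(d+\ell)/n\}^{1/(2\alpha+1)}$.

**Theorem 1.** *Let $A$ be sufficiently large in terms of $M$. For either selector, if $\ell\log^4n\le n$, then uniformly over the class,*

$$\Big\|\hat\beta-\beta_0-Q^{-1}\frac1n\sum_{i=1}^nv_i\psi_\tau(\varepsilon_i)\Big\|=o_p\{(d/n)^{1/2}\}+O_p\{b_n(\ell)\},$$

*where $Q=E(f_wvv')$. In particular, $\|\hat\beta-\beta_0\|=O_p\{(d/n)^{1/2}+b_n(\ell)\}$.*

For the exhaustive selector, $b_n(\ell)$ does not involve $d$. Adjusting all $d$ effects then costs no more than adjusting one. If the stepwise value of $\ell$ exceeds $n/\log^4n$, we use the pilot $\tilde\beta$ instead. Its error is $O_p[\{(d+k)/n\}^{1/2}]$ by Lemma 1.

Let $\Omega=\tau(1-\tau)Q^{-1}E(vv')Q^{-1}$. This is the sandwich covariance of the quantile regression that knows the relevant covariates.

**Corollary 1.** *If in addition $b_n(\ell)=o\{(d/n)^{1/2}\}$, then*

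$$\frac1d\sum_{j=1}^d\sup_t\Big|P\{(n/\Omega_{jj})^{1/2}(\hat\beta_j-\beta_{0j})\le t\}-P\{N(0,1)\le t\}\Big|\to0 .$$

*If $\hat\beta$ is computed on a fixed number (at least two) of disjoint equal batches, the resulting Student intervals have average absolute coverage error tending to zero.*

The batching device is that of Ibragimov and Müller (2010). It gives valid root-$n$ intervals for all but a vanishing fraction of the effects, without estimating $Q$.

## 4. Lower Bounds

In this section and the next, $q\ge s^3$ and $M$ exceeds a constant that depends only on $\tau$.

A statistic has *order $D$* if it is a sum of square-integrable functions, each involving at most $D$ observations. Every square-integrable statistic has order $n$, and every polynomial of degree $D$ has order $D$. Failure of statistics of logarithmic order is a standard form of evidence for computational hardness (Hopkins (2018); Brennan et al. (2021)).

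**Theorem 2.** *Let $\mathcal P$ be $\mathcal P_\perp$ or $\mathcal P_\alpha$. Let $1\le D\le n$ and*

$$k\le\ell\le\min\big[k\max\{1,(d/D)^{1/2}\},\ n/\log^4n\big].$$

*For large $n$, there are a law $P_0\in\mathcal P$ with $\beta_0=0$ and a prior $\pi$ on finitely many laws in $\mathcal P$, all with $\|\beta_0\|=b\ge c\,b_n(\ell)$, such that:*

(i) *every statistic $T$ of order $D$ satisfies $|E_\pi T|\le3(E_0T^2)^{1/2}$;*

(ii) *every estimator whose coordinates have order $D$ has root mean squared error at least $b/4$ under $P_0$ or under a law in the support of $\pi$.*

*For $\mathcal P_\alpha$, all these laws have $(x',z_1,\dots,z_q)'\sim N(0,I)$.*

**Corollary 2.** *For either class there is a constant $c>0$ such that, for large $n$,*

$$\inf_{\check\beta}\sup_{P\in\mathcal P}P\big[\|\check\beta-\beta_0\|\ge c\{(d/n)^{1/2}+b_n(k)\}\big]\ge c .$$

*Hence the minimax rate is $(d/n)^{1/2}+(k/n)^{1/2+\vartheta}$, and the oracle rate is attainable if and only if $k^{1+2\vartheta}=O(dn^{2\vartheta})$.*

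For $D\asymp\log q$, Theorem 2 allows $\ell\asymp k+s(d\log q)^{1/2}$ throughout the range of Theorem 1. This matches the stepwise bound, including its logarithmic factors.

The last assertion of Theorem 2 shows that randomizing the treatments removes neither barrier in $\mathcal P_\alpha$. Mean regression is different. If $x$ is independent of $z$ and the noise variance is bounded, least squares of $y-z'\tilde\eta$ on $x$ in a fresh fold has the oracle rate whenever $\|\tilde\eta-\eta_0\|$ is bounded.

## 5. Computation

To cover all polynomial-time estimators, we use the bipartite planted clique conjecture of Brennan and Bresler (2020).

(BPC) Let $d$ and $q$ be polynomially related, $s_1=o(d^{1/2})$ and $s=o(q^{1/2})$. Consider a $(d+1)\times q$ matrix of independent fair bits, and the same matrix with a uniformly random $s_1\times s$ submatrix set to one. No randomized polynomial-time algorithm distinguishes the two with both error probabilities tending to zero.

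As is customary for continuous data, algorithms may use real arithmetic and sample Gaussian and uniform variables. We need the unbalanced case of (BPC), which we do not know how to derive from the ordinary planted clique conjecture.

**Theorem 3.** *Suppose that $d\ge n^c$ and $q\le n^{1/c}$ for some $c>0$. Under* (BPC), *no polynomial-time estimator satisfies*

$$\|\check\beta-\beta_0\|=O_p\Big[\frac1{\log^2n}\min\Big\{\frac{sd^{1/4}}n,\Big(\frac sn\Big)^{1/2}\Big\}\Big]$$

*uniformly over $\mathcal P_\perp$, or even over the Gaussian linear models in $\mathcal P_\perp$.*

Under (BPC), the optimal polynomial-time rate in $\mathcal P_\perp$ is therefore

$$(d/n)^{1/2}+\min\{sd^{1/4}/n,\ (s/n)^{1/2}\},$$

up to logarithms. Once $sd^{1/2}\ge n$, no polynomial-time debiasing improves on the pilot by more than logarithmic factors, although exhaustive search can. Step 1 of the proof also shows that the term $s^2d^{1/2}$ of Collier and Dalalyan (2017) is unavoidable in polynomial time, up to logarithms, under the same conditions.

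Penalized projections at the usual penalty levels fall short of this rate.

**Proposition 1.** *Let $\hat\beta_{one}$ be the full-sample one-step estimator of Cheng et al. (2022), with an unpenalized intercept and pilot penalty $\lambda_1\ge A(\log q/n)^{1/2}$. Let its projection be the Lasso with $\lambda_2\ge A(\log q/n)^{1/2}$, or the group Lasso with $\lambda_2\ge A\{(d+\log q)/n\}^{1/2}$. If $A$ is a large constant, then for some laws in $\mathcal P_\perp$,*

$$\|\hat\beta_{one}-\beta_0\|\ge c(k/n)^{1/2}\min\{1,(sd/n)^{1/2}\}-O_p\{(d/n)^{1/2}\}.$$

## 6. Conclusion

When treatments share their confounders, the number of confounders that can be tolerated grows with the number of treatments. Stepwise regression captures part of this gain, and the lower bounds indicate that the rest is computationally out of reach.

Three limitations remain. The design is Gaussian. The tuning uses $s$, $M$ and $\alpha$. Finally, Theorem 3 applies to the larger class $\mathcal P_\alpha$, but the exact polynomial-time exponents for that class are supported by Theorem 2 and not by a reduction.

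## Supplementary Material

### S1. Preliminaries

We fix an arbitrary sequence of laws in the class, which gives uniformity. "With high probability" means with probability at least $1-\epsilon$ for large $n$, where $\epsilon>0$ is arbitrary and constants may depend on it. In S1–S3 the intercept is treated as an ordinary coordinate. This replaces $s$ by $s+1$ and changes only constants.

Put $r_n=\{(d+k)/n\}^{1/2}\le\log^{-2}n$. The eigenvalues of $E(f_www')$ lie in $[M^{-2},M^2]$. Hence $\|H_*\|$, $\|Q\|$ and $\|Q^{-1}\|$ are bounded.

We use symmetrization and contraction (Ledoux and Talagrand (1991)) and three standard bounds. Each holds with probability at least $1-2e^{-u}$.

(F1) If an $N\times p$ matrix $W$ has i.i.d. rows with bounded sub-Gaussian norm, then $\|W'W-EW'W\|\le C[\{N(p+u)\}^{1/2}+p+u]$ (Vershynin (2018, Chapter 4)).

(F2) If $N$ independent centered vectors have lengths with bounded sub-exponential norm, their sum has length at most $C\{(Nu)^{1/2}+u\}$, in any dimension (Pinelis (1994)).

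(F3) Suppose independent vectors each have a density, bounded above and below by positive constants, with respect to a Gaussian law with covariance at most $MI$. Then a 1-Lipschitz function of all of them is within $Cu^{1/2}$ of its mean. This follows from the perturbation theorem of Holley and Stroock (1987), tensorization and Herbst's argument (Ledoux (2001, Chapter 5)).

Define

$$R(e,u)=\rho_\tau(e-u)-\rho_\tau(e)+u\psi_\tau(e)=\int_0^u\{I(e<t)-I(e<0)\}\,dt .$$

This function is 1-Lipschitz in $u$ and satisfies $0\le R(e,u)\le(|u|-|e|)_+$. Conditioning on $w$ and using (A2) gives

$$ER(\varepsilon-w'\Delta,\,w'\delta)=\tfrac12Ef_w(w'\delta)^2+O\{\|\delta\|^2(\|\delta\|+\|\Delta\|)^\alpha\}. \tag{S.1}$$

The first lemma adapts the argument of Belloni and Chernozhukov (2011).

**Lemma 1.** $\|\tilde\beta-\beta_0\|+\|\tilde\eta-\eta_0\|=O_p(r_n)$.

*Proof.* With high probability,

$$\Big\|m^{-1}\sum_i z_i\psi_\tau(\varepsilon_i)\Big\|_\infty\le\lambda/2,\qquad\Big\|m^{-1}\sum_i x_i\psi_\tau(\varepsilon_i)\Big\|\le C(d/n)^{1/2}.$$

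Let $\delta=(\delta_x,\delta_z)$ be a displacement from the truth that does not increase the objective. Since $R\ge0$ and $\|\eta_0+\delta_z\|_1-\|\eta_0\|_1\ge\|\delta_z\|_1-2s^{1/2}\|\delta\|$, it lies in the cone $\lambda\|\delta_z\|_1\le Cr_n\|\delta\|$.

Suppose the estimation error exceeds $t=Tr_n$. By convexity, such a $\delta$ exists with $\|\delta\|=t$. On this section of the cone, the population loss increases by at least $ct^2$ by (S.1), and the penalty decreases by at most $Cr_nt$. By contraction, the expected supremum of the centered loss increment is at most

$$C\{t(d/n)^{1/2}+(\log q/n)^{1/2}r_nt/\lambda\}\le Cr_nt .$$

For large $T$, Markov's inequality gives a contradiction with high probability. ∎

### S2. Estimation of the projection

Condition on the first fold, on the event that the pilot error $\Delta_1$ has norm at most $Cr_n$. Let $X$ and $Z$ contain the $N$ retained observations. Write

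$$\Theta=ZH_*',\qquad V=X-\Theta=V_1+V_2,\qquad V_1=E(V\mid Z).$$

Let $v_0=x-H_0z$ and $\sigma=E\|v_0\|^2$. Under the original law, $v_0$ is centered Gaussian and independent of $z$.

**Lemma 2.** *After a modification on an event of vanishing probability, the following hold.*

(a) *Given $Z$, the rows of $V_2$ are independent, centered and satisfy* (F3). *Each has expected squared length $\sigma+O(d^{1/2})$.*

(b) *With high probability, $N\asymp n(h\wedge1)$ and, for all $|T|\le3K$, the eigenvalues of $Z_T'Z_T/N$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Here $\kappa$ depends only on $M$.*

(c) *With high probability, $\|\Pi_TV_1\|_F^2+\|\Pi_TV\|^2\le C(d+\ell)$ for all $|T|\le3K$.*

*Proof.* Suppose first that $h<\infty$. Given $w$, an observation is retained with probability $2hg(w)$, where

$$g(w)=\frac1{2h}\int_{-h}^hf(w'\Delta_1+u\mid w)\,du,\qquad|g(w)-f_w|\le M(h^\alpha+|w'\Delta_1|^\alpha).$$

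Since $h\to0$ and $\max_i|w_i'\Delta_1|=o_p(1)$, we may truncate $g$ to $[1/(2M),2M]$. The displayed inequality remains true. Given $N$, the retained covariates are i.i.d. from the law $\mu$ with density $g/Eg$ relative to the original law.

(a) Under $\mu$, the law of $v_0$ given $z$ has a density bounded above and below relative to its Gaussian law. By the Cauchy–Schwarz inequality and $\operatorname{Var}\|v_0\|^2\le Cd$,

$$\|E_\mu(v_0\mid z)\|\le C,\qquad|E_\mu(\|v_0\|^2\mid z)-\sigma|\le Cd^{1/2}.$$

A row of $V_2$ equals $v_0-E_\mu(v_0\mid z)$, so (a) follows.

(b) The count $N$ is binomial with mean of order $nh$, and $k/(nh)\le h^{2\alpha}\to0$. The eigenvalues of $E_\mu zz'$ are bounded above and below in terms of $M$. Apply (F1) with $u=Ck$ and a union bound over $T$.

(c) For any matrix $G$, the Gaussian quadratic form $v'Gz$ has variance at most $C\|G\|_F^2$. Because $E(f_wv'Gz)=0$, its mean is $-\operatorname{Cov}(f_w,v'Gz)/Ef_w$. Therefore

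$$E(v'Gz)^2\le C\|G\|_F^2 . \tag{S.2}$$

By duality, $\|E(vz')\|_F\le C$, and so $\|H_0-H_*\|_F\le C$. By (S.2) again, and because $h\ge r_n$,

$$\|E_\mu(vz')\|_F=\|E\{(g-f_w)vz'\}\|_F/Eg\le Ch^\alpha .$$

The vector $E_\mu(v\mid z)=(H_0-H_*)z+E_\mu(v_0\mid z)$ has length with bounded sub-Gaussian norm. Apply (F2) to $z_jE_\mu(v\mid z)$ for every $j$, with $u=2\log q$. This gives $\|Z_T'V_1\|_F^2\le C(Nk+N^2h^{2\alpha})$ for all $|T|\le3K$. Since $Nh^{2\alpha}\asymp d+\ell$, part (b) yields the bound on $\|\Pi_TV_1\|_F$.

Next apply (F3) to the bilinear forms of $V_2$ over $1/4$-nets of the unit spheres of $\mathbb R^d$ and of the range of $\Pi_T$. A union bound gives $\|\Pi_TV_2\|^2\le C(d+k)$ for all $T$, which completes (c).

If $h=\infty$, then $\mu$ is the original law and $V_1=0$ by (A4). The remaining arguments are unchanged. ∎

**Lemma 3.** *For either selector, $\|\hat H-H_*\|=O_p[\{(d+\ell)/n\}^\vartheta]$.*

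*Proof.* We have $Z(\hat H-H_*)'=\Pi_{\hat S}V-(I-\Pi_{\hat S})\Theta$ and $(d+\ell)/N\asymp\{(d+\ell)/n\}^{2\vartheta}$. By Lemma 2, it suffices to prove that

$$\|(I-\Pi_{\hat S})\Theta\|^2\le C(d+\ell). \tag{S.3}$$

Let $S_0$ be a set of size $s$ containing the nonzero columns of $H_*$.

*Exhaustive selector.* At any $S\supset S_0$, the criterion is at most $C(d+\ell)^{1/2}$ by Lemma 2(c). The same bound therefore holds at $\hat S$. For $T\supset S_0$ we have $(\Pi_{\hat S\cup T}-\Pi_{\hat S})\Theta=(I-\Pi_{\hat S})\Theta$. A second use of Lemma 2(c) gives (S.3).

*Stepwise selector.* We compare additions with deletions, as in Shalev-Shwartz, Srebro and Zhang (2010). The additional point is that noise changes RSS by about $\sigma\asymp d$ at each move, and this amount cancels between an addition and a deletion.

Call a matrix *admissible* if it is a function of $Z$ and its columns lie in the span of $3K$ columns of $Z$. Consider any families of at most $e^{Ck}$ admissible matrices $G$ and $U$. Here $G$ is $N\times d$, and $U$ has $p\le K+1$ unit columns with $\|U\|^2\le\kappa$. With high probability, all of them satisfy

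$$|\langle G,V\rangle|\le C\|G\|_F(d+\ell)^{1/2},\qquad\big|\|U'V\|_F^2-p\sigma\big|\le C(d+\ell). \tag{S.4}$$

The first bound follows from Lemma 2(c) for $V_1$ and from (F3) for $V_2$. For the second, Lemma 2(a) gives $E(\|U'V_2\|_F^2\mid Z)=p\sigma+O(pd^{1/2})$. Applying (F3) to $\|U'V_2\|_F$ with $u=Ck$ yields

$$\big|\|U'V_2\|_F^2-p\sigma\big|\le C\{pd^{1/2}+(pdk)^{1/2}+k\}\le C\ell .$$

The remaining terms $\|U'V_1\|_F^2$ and $2\langle UU'V_1,V_2\rangle$ are $O(d+\ell)$ by Lemma 2(c) and (F3). This proves (S.4). All matrices used below are indexed by subsets of size at most $K+1$, so (S.4) holds for them simultaneously.

For $|S|=K$, put $B(S)=\|(I-\Pi_S)\Theta\|_F^2$ and

$$\Phi(S)=\mathrm{RSS}(S)-\|V\|_F^2+K\sigma=B(S)+2\langle(I-\Pi_S)\Theta,V\rangle-(\|\Pi_SV\|_F^2-K\sigma).$$

With $\Lambda=C(d+\ell)$, expanding squares and using (S.4) gives

$$\tfrac12B(S)-\Lambda\le\Phi(S)\le2B(S)+\Lambda, \tag{S.5}$$

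$$\tfrac12\|U'\Theta\|_F^2-\Lambda\le\|U'X\|_F^2-p\sigma\le2\|U'\Theta\|_F^2+\Lambda. \tag{S.6}$$

*Addition.* By a fixed rule, choose $T\supset S_0\setminus S$ of size $s$ and disjoint from $S$. Let $U$ have columns $u_j=(I-\Pi_S)Z_j/\|(I-\Pi_S)Z_j\|$ for $j\in T$. Adding $j$ lowers RSS by $\|X'u_j\|^2$.

By Lemma 2(b), applied to a Schur complement, $U'U$ has eigenvalues in $[1/\kappa,\kappa]$. The columns of $(I-\Pi_S)\Theta$ lie in the range of $U$, so $\|U'\Theta\|_F^2\ge B(S)/\kappa$. The best addition is at least as good as the average over $T$. By (S.6), it lowers RSS by at least

$$\sigma+\frac{B(S)}{2\kappa s}-\frac\Lambda s .$$

*Deletion.* Let $S^+$ be the enlarged set. For $j\in S^+\setminus S_0$, let $u_j$ be the normalized $j$th column of $Z_{S^+}(Z_{S^+}'Z_{S^+})^{-1}$. Deleting $j$ raises RSS by $\|X'u_j\|^2$.

These columns form a matrix $U$ with $\|U\|^2\le\kappa$, and they are orthogonal to $Z_l$ for $l\in S_0\cap S^+$. Hence

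$$\|U'\Theta\|_F^2\le\kappa^{3/2}N\|(H_*)_{S_0\setminus S}\|_F^2\le\kappa^2B(S).$$

For large $A$, there are at least $K-s\ge8\kappa^3s$ such columns. By (S.6), the best deletion raises RSS by at most $\sigma+B(S)/(4\kappa s)+\Lambda/s$.

*Iteration.* One round thus lowers $\Phi$ by at least $B(S)/(4\kappa s)-2\Lambda/s$. By (S.5),

$$\Phi(S_{\rm new})\le\Big(1-\frac1{8\kappa s}\Big)\Phi(S)+\frac{3\Lambda}s .$$

Initially $\Phi\le2\|\Theta\|_F^2+\Lambda\le Cns+\Lambda$. After $\lceil K\log n\rceil$ rounds, $\Phi\le C\Lambda$. Then (S.5) gives $B(\hat S)\le C\Lambda$, which implies (S.3). ∎

### S3. Proofs of Theorem 1 and Corollary 1

Put $\delta_n=\{(d+\ell)/n\}^\vartheta\to0$ and $\Delta=\tilde\eta-\eta_0+\hat H'(\tilde\beta-\beta_0)$. Condition on the first two folds. By Lemmas 1 and 3, we may assume that $\|\Delta\|\le Cr_n$ and $\|\hat H-H_*\|\le C\delta_n$.

Write $\hat v=x-\hat Hz$, $e=\varepsilon-z'\Delta$ and $\delta=\beta-\beta_0$. Up to an additive constant, the objective in (S3) divided by $m$ is

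$$-\delta'\Psi+m^{-1}\sum_iR(e_i,\hat v_i'\delta),\qquad\Psi=m^{-1}\sum_i\hat v_i\psi_\tau(e_i).$$

*The linear term.* By (A2) and $E(f_wvz')=0$,

$$\|E\Psi-(\hat H-H_*)E(f_wzz')\Delta\|\le C\|\Delta\|^{1+\alpha}.$$

Since $\vartheta\le\alpha/2$, we get $\|E\Psi\|\le Cr_n\delta_n$. This is at most $C\delta_n(d/n)^{1/2}$ if $k\le d$, and at most $Cb_n(\ell)$ if $k>d$. Moreover,

$$E\|\hat v\psi_\tau(e)-v\psi_\tau(\varepsilon)\|^2\le2E\|\hat v-v\|^2+2E\|v\|^2I(|\varepsilon|\le|z'\Delta|)\le Cd(\delta_n^2+r_n).$$

Therefore

$$\Big\|\Psi-m^{-1}\sum_iv_i\psi_\tau(\varepsilon_i)\Big\|=o_p\{(d/n)^{1/2}\}+O\{b_n(\ell)\}. \tag{S.7}$$

*The quadratic term.* Fix $T$ and let $t=T\{(d/n)^{1/2}+b_n(\ell)\}$. We claim that

$$\sup_{\|\delta\|\le t}\Big|m^{-1}\sum_iR(e_i,\hat v_i'\delta)-\tfrac12\delta'Q\delta\Big|=o_p(t^2). \tag{S.8}$$

By (S.1), the expectation of the average is $\delta'Q\delta/2+o(t^2)$. To bound the centered part, set $a=t\log n\to0$ and split according to whether $|e_i|\le a$.

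For the terms with $|e_i|\le a$, contraction bounds the expected supremum by

$$Ct\{E\|\hat v\|^2I(|e|\le a)/m\}^{1/2}\le Ct(ad/n)^{1/2}=o(t^2).$$

Each other term lies between zero and $(|\hat v_i'\delta|-a)_+$, whose mean is at most $Cte^{-c\log^2n}=o(t^2)$. By (F1) and a union bound, with probability tending to one, every set of $j$ vectors $\hat v_i$ forms a matrix of norm at most $C(d+j\log n)^{1/2}$. On this event, for all $\|\delta\|\le t$ and large $n$,

$$\sum_i(|\hat v_i'\delta|-a)_+\le\max_{j\ge0}\{Ct(jd)^{1/2}+Ctj(\log n)^{1/2}-ja\}\le Ct^2d/a .$$

After division by $m$ this is $o(t^2)$, because $d/(na)\le C(d/n)^{1/2}$. This proves (S.8).

The objective is convex, $Q$ is uniformly positive definite, and $\|\Psi\|=O_p\{(d/n)^{1/2}+b_n(\ell)\}$. Fix $\epsilon>0$. By (S.8) with $T$ large, the objective on the sphere of radius $\epsilon\{(d/n)^{1/2}+b_n(\ell)\}$ about $Q^{-1}\Psi$ exceeds its value at the center, with high probability. Every minimizer then lies inside this sphere. Combining this with (S.7) and averaging over the three rotations proves Theorem 1. ∎

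For Corollary 1, let $\xi$ be the remainder vector in Theorem 1. Then

$$d^{-1}\sum_jE\min(1,n\xi_j^2)\le E\min(1,n\|\xi\|^2/d)\to0 .$$

The coordinates of $Q^{-1}v\psi_\tau(\varepsilon)$ have variances bounded below and bounded third moments. The Berry–Esseen theorem gives the first claim. The second follows from the independence of the batches and the continuous mapping theorem. ∎

### S4. Proofs of Theorem 2 and Corollary 2

From here on, $z$ denotes the $q$ nonconstant covariates.

*Step 1: a general bound.* Under $P_0$, let $x$, $z$ and $y$ be independent, with $x$ and $z$ standard normal. Under $\pi$, draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Independently, let $\nu=s^{-1/2}1_S$ for a uniform set $S$ of size $s$.

We will construct alternatives with $\beta_0=\pm bu$, for a fixed sign. Their likelihood ratio for one observation has the form $L(a,t,y)$, where $a=u'x$ and $t=\nu'z$. Let $E_a$ and $E_t$ denote Gaussian averages over one argument. With norms in $L_2(P_0)$, the construction will satisfy

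$$\|E_tL-1\|^2\le\frac1n,\qquad\|E_aL-1\|^2\le\frac k{6n},\qquad\|L-1\|^2\le\frac\ell{6n}. \tag{S.9}$$

Take two independent draws $(u,\nu)$ and $(\tilde u,\tilde\nu)$. Let $J=|S\cap\tilde S|$ and $\Gamma=E_0(L-1)(\tilde L-1)$. Expanding $L-1$ in Hermite polynomials of $(a,t)$ gives

$$\Gamma=\sum_{i,j\ge0}c_{ij}(u'\tilde u)^i(J/s)^j,\qquad c_{ij}\ge0 .$$

The three quantities in (S.9) are $\sum_ic_{i0}$, $\sum_jc_{0j}$ and $\sum_{i,j}c_{ij}$. Hence

$$n|\Gamma|\le1+\frac J{6s}(k+\ell|u'\tilde u|).$$

For $1\le l\le D$, Khintchine's inequality bounds the $L_l$ norm of $u'\tilde u$ by $\min\{1,(D/d)^{1/2}\}\le k/\ell$. By Minkowski's inequality, $E\{(n|\Gamma|)^l\mid J\}\le(1+J\log q/3)^l$. The hypergeometric variable $J$ is dominated in convex order by $\mathrm{Bin}(s,s/q)$ (Hoeffding (1963)). Since $q\ge s^3$,

$$\sum_{l=0}^D\binom nlE|\Gamma|^l\le e\,Eq^{J/3}\le e(1+sq^{-2/3})^s\le e^2<9 . \tag{S.10}$$

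The projection of $\prod_iL_i$ on the statistics of order $D$ is $L^{\le D}=\sum_{|I|\le D}\prod_{i\in I}(L_i-1)$. It satisfies $E_0L^{\le D}\tilde L^{\le D}=\sum_{l\le D}\binom nl\Gamma^l$. By (S.10), the prior averages of $L^{\le D}$ and of $uL^{\le D}$ both have $L_2(P_0)$ norm at most 3.

The first bound and the Cauchy–Schwarz inequality give (i). For (ii), suppose all the root mean squared errors are at most $\epsilon$. The second bound gives $|E_\pi u'\check\beta|\le3\epsilon$, whereas $|E_\pi u'\check\beta|\ge b-\epsilon$. Thus $\epsilon\ge b/4$.

It remains to construct $L$. Let $c_0$ be a small constant and $\gamma=c_0(k/n)^{1/2}$. The constants $C$ below do not depend on $c_0$.

*Step 2: the class $\mathcal P_\perp$.* Let $\omega=(\omega_x',\omega_y)'$ satisfy $\|\omega\|\le1/2$, and let $0\le\varsigma\le1/4$. Consider the centered Gaussian law with

$$\operatorname{Var}\{(x',y)'\}=I,\qquad\operatorname{Cov}\{(x',y)',z\}=\omega\nu',\qquad\operatorname{Var}(z)=I+\varsigma\nu\nu'. \tag{S.11}$$

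Its covariance eigenvalues lie in $[1/2,2]$. The regression error is Gaussian and independent of $w$, and only covariates in $S$ enter $H_0$ and $\eta_0$. Hence the law belongs to $\mathcal P_\perp$. The conditional covariance of $(x',y)'$ given $z$ is $I-\omega\omega'/(1+\varsigma)$, so

$$\beta_0=-\frac{\omega_y\,\omega_x}{1+\varsigma-\|\omega_x\|^2},\qquad\|\beta_0\|\asymp|\omega_y|\,\|\omega_x\| . \tag{S.12}$$

For $d=1$, this is essentially the construction of Ren et al. (2015) and Cai and Guo (2017).

Take $\varsigma=0$, $\omega_y=\gamma$ and $\omega_x=\zeta u$ with $\zeta=c_0(\ell/n)^{1/2}$, and let $y\sim N(0,1)$ under $P_0$. A standard bivariate normal law with correlation $r$ has chi-square divergence $r^2/(1-r^2)$ from independence. The quantities in (S.9) are therefore

$$0,\qquad\frac{\gamma^2}{1-\gamma^2},\qquad\frac{\gamma^2+\zeta^2}{1-\gamma^2-\zeta^2}.$$

So (S.9) holds for small $c_0$, and $b\asymp b_n(\ell)$.

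*Step 3: the class $\mathcal P_\alpha$.* Let $F_0$ be the logistic distribution function, shifted so that $F_0(0)=\tau$. Its density satisfies $|f_0'|,|f_0''|\le f_0$. Let $G$, with density $g$, be its convolution with $N(0,\gamma^2)$. Then $|g'|,|g''|\le g$ and $|f_0/g-1|\le C\gamma$. Under $P_0$ let $y\sim G$, so that $P_0\in\mathcal P_\alpha$. Put

$$h=(\ell/n)^{1/(2\alpha+1)},\qquad\zeta=c_0h^\alpha,\qquad b=\zeta\gamma=c_0^2b_n(\ell),\qquad h_a=h(1+a^2).$$

Fix a bounded odd function $\chi$ supported on $[-1,1]$ with $E_t\,t\chi(t)=1$. Fix a smooth function $\varphi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$U_a(y)=G(y)-G(y-ba),\qquad W_a(y)=\varphi(y/h_a)(y-ba)U_a(y)/\gamma .$$

Keep $(x,z)$ standard normal. With $\theta=ba+\gamma t$, give $y$ the conditional distribution function

$$F(y\mid a,t)=F_0(y-\theta)+I(h_a\le1)\,\chi(t)\{tU_a(y)-W_a(y)\}. \tag{S.13}$$

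We first check that this defines a law in $\mathcal P_\alpha$. The perturbation vanishes unless $|t|\le1$ and $h_a\le1$, so assume both. Since $\alpha\ge1/2$, we have $\zeta|a|\le c_0h_a^\alpha$ and $|\theta|\le2\gamma\le h$. Differentiation gives

$$|U_a^{(j)}|\le C|ba|\,g\quad(j=0,1,2),\qquad|W_a'|\le C\zeta|a|,\qquad|W_a''|\le C\zeta|a|/h_a,$$

and $W_a$ is supported on $|y|\le2h_a\le2$. For small $c_0$, the density of the perturbation is thus at most $f_0(y-\theta)/2$ in absolute value. It integrates to zero, so (S.13) is a distribution function. Also,

$$|W_a'(y+r)-W_a'(y)|\le Cc_0\min(h_a^\alpha,h_a^{\alpha-1}|r|)\le C|r|^\alpha,$$

and the other terms of the density are bounded and Lipschitz.

Since $W_a(\theta)=tU_a(\theta)$, we have $F(\theta\mid a,t)=\tau$. Thus (2.1) and (A2) hold, with $\beta_0=bu$ and $\eta_0=\gamma\nu$. Each covariate outside $S$ is centered and independent of $f_w$ and of all other variables. Its column in $H_*$ is zero, which gives (A3).

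We now verify the three bounds in (S.9).

First, if $h_a\le1$, then $E_t\chi(t)=0$ and $E_t\,t\chi(t)=1$ give

$$E_tF(y\mid a,t)=G(y-ba)+U_a(y)=G(y).$$

Otherwise $E_tL=g(y-ba)/g(y)\le e^{|a|}$. Since $h\le(\log n)^{-4/3}$, for large $n$,

$$\|E_tL-1\|^2\le E\,e^{2|a|}I(h_a>1)\le Ce^{-c/h}\le1/n .$$

Second, the terms $f_0(y-\theta)/g-1$ and $I(h_a\le1)t\chi(t)U_a'/g$ of $L-1$ have norms at most $C\gamma$. The term containing $W_a'$ has squared norm at most $C\zeta^2Ea^2h_a\le C\zeta^2h$. Hence $\|L-1\|^2\le Cc_0^2\ell/n$.

Third, $W_a$ is nearly odd in $a$:

$$W_a+W_{-a}=\gamma^{-1}\varphi(y/h_a)\{y(U_a+U_{-a})-ba(U_a-U_{-a})\}.$$

The expression in braces and its derivative are $O(b^2a^2)$ for $|y|\le2$. So, for $h_a\le1$,

$$|W_a'+W_{-a}'|\le C\gamma\zeta^2a^2/h_a\le C\gamma h_a^{2\alpha-1}\le C\gamma .$$

By the symmetry of $a$, it follows that $\|E_aL-1\|^2\le C\gamma^2=Cc_0^2k/n$. A small $c_0$ gives (S.9), and Theorem 2 is proved. ∎

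For Corollary 2, take $D=n$, $\ell=k$ and $T=I(\|\check\beta\|\ge b/2)$. By (i), either $E_0T\ge1/16$ or $E_\pi T\le3/4$. In both cases, the error is at least $b/2$ with probability at least $1/16$ under some law in the class. The lower bound $c(d/n)^{1/2}$ is the classical one for the Gaussian linear submodel in which $z$ is irrelevant (Tsybakov (2009, Chapter 2)). Theorem 1 with the exhaustive selector gives the matching upper bound. ∎

### S5. Proof of Theorem 3

Take an instance of (BPC) with $s_1=\lfloor(d/\log n)^{1/2}\rfloor$. In the planted case, let $U$ and $S$ be the planted rows and columns.

*Step 1: from bits to Gaussians.* We use the device of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Let $\mu=(25\log q)^{-1/2}$, and let $\phi_\mu$ be the $N(\mu,1)$ density. Replace each one by a draw from $\phi_\mu$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$. The latter is sampled by rejection from $\phi_0$, with acceptance probability at least $1/2$.

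A fair bit then becomes a variable whose total variation distance from $N(0,1)$ is at most

$$\int(\phi_\mu-2\phi_0)_+\le P\{N(0,1)>\mu^{-1}\log2-\mu/2\}\le q^{-4}.$$

Up to total variation $o(1)$, we obtain a matrix with independent $N(0,1)$ noise. Its mean is zero in the null case and $\mu1_U1_S'$ in the planted case.

*Step 2: a row for the response.* Multiply on the left by a fixed orthogonal matrix whose last row is $(d+1)^{-1/2}(1,\dots,1)$. Let $r^2=\min\{1,n/(sd^{1/2})\}$. Multiply the first $d$ rows by $r$ and add independent $N(0,1-r^2)$ noise to them. The resulting matrix $Y$ still has independent $N(0,1)$ noise. Its mean is $\bar\omega1_S'$, where $\bar\omega=0$ in the null case, and otherwise

$$\bar\omega_y=\frac{\mu s_1}{(d+1)^{1/2}},\qquad\|\bar\omega_x\|^2=r^2\mu^2s_1\Big(1-\frac{s_1}{d+1}\Big).$$

*Step 3: a regression sample.* Draw an $n\times(d+1)$ standard normal matrix $W$, and take its rows as $(x_i',y_i)$. With probability tending to one, $\|W\|^2\le9n$. On this event, draw an $n\times q$ standard normal matrix $\Xi$ and set

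$$Z=\frac{WY}{3n^{1/2}}+\Big(I-\frac{WW'}{9n}\Big)^{1/2}\Xi .$$

Given $W$, $U$ and $S$, the columns of $Z$ are independent Gaussian vectors with identity covariance. The mean of $Z$ is $W\omega\nu'$, where $\nu=s^{-1/2}1_S$ and $\omega=\bar\omega(s/n)^{1/2}/3$. Note that $\|\omega\|\to0$. Up to total variation $o(1)$, we have therefore produced $n$ independent observations from (S.11) with $\varsigma=\|\omega\|^2$.

In the null case $\beta_0=0$. In the planted case, (S.12) shows that $\|\beta_0\|$ is a known number of order

$$\frac sn\cdot\frac{r\mu^2s_1^{3/2}}{d^{1/2}}\asymp\frac1{(\log n)^{7/4}}\min\Big\{\frac{sd^{1/4}}n,\Big(\frac sn\Big)^{1/2}\Big\}.$$

This exceeds the error in Theorem 3 by a diverging factor. Comparing $\|\check\beta\|$ with half this number would thus solve the planted problem with vanishing error probabilities. Every step takes polynomial time, which contradicts (BPC). ∎

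### S6. Proof of Proposition 1

Use (S.11) with $\varsigma=\|\omega\|^2$ and

$$\omega_y=\tfrac14(k/n)^{1/2},\qquad\omega_x=\tfrac14\min\{1,(sd/n)^{1/2}\}\,d^{-1/2}(1,\dots,1)'.$$

Then $Z_j=\nu_j(X\omega_x+y\omega_y)+\xi_j$, where $y$ is the response vector and the $\xi_j$ are standard normal and independent of $(X,y)$.

We have $|Ex_lz_j|\le n^{-1/2}$ and $\nu_j\|\omega\|\le\{(d+\log q)/n\}^{1/2}$. Bernstein's inequality and Gaussian concentration give, with probability tending to one,

$$\max_{j,l}|X_l'Z_j|/n\le C(\log q/n)^{1/2},\qquad\max_j\|X'Z_j\|/n\le C\{(d+\log q)/n\}^{1/2}.$$

The same bounds hold with a constant column appended to $X$. The optimality conditions of both projections therefore hold strictly at zero, and the estimated projection is zero.

Let $a\in[\tau-1,\tau]^n$ be a dual solution of the quantile regression of $y$ on $(1,x)$. It depends only on $(X,y)$ and satisfies $X'a=0$. With probability tending to one,

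$$\max_j\frac{|Z_j'a|}n\le\frac{\omega_y\|y\|_1}{ns^{1/2}}+\max_j\frac{|\xi_j'a|}n\le C(\log q/n)^{1/2}<\lambda_1 .$$

Thus the pilot also gives every covariate a zero coefficient, and $\hat\beta_{one}$ is the slope of the unadjusted quantile regression. Because $y$ is independent of $x$, the proof of Lemma 1 without penalized coordinates shows that this slope is $O_p\{(d/n)^{1/2}\}$. The claim follows from (S.12). ∎
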